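# Compute Efficiency and Serial Runtime of Heavy Ball with Coordinate-wise Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morwani, Meterez, Nair and Kakade showed that heavy ball (HB) with batch size $B$ needs order $\operatorname{Tr}(H)/(B\lambda_{\min})+\sqrt\kappa$ steps on consistent Gaussian linear regression. Their HB uses one momentum coefficient for all coordinates. We determine how far the bound moves when each coordinate has its own constant coefficient, which requires no extra buffer or gradient query.

For every spectrum $\lambda_1\ge\dots\ge\lambda_d$ in an unknown random eigenbasis, and every batch size, we prove upper and lower bounds that match up to logarithms: the trace is replaced by $\sum_i (i/d)\lambda_i$. For power-law spectra $\lambda_i\asymp i^{-a}$ with $a>1$, the optimal serial runtime is
$$\widetilde\Theta\big(d^{\max\{1,a-1\}}/B+d^{a/2}\big).$$
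This lower bound holds even if all $d$ learning rates and all $d$ momentum coefficients are tuned with full knowledge of $H$. For $1<a\le2$, HB therefore needs only $\widetilde O(d)$ samples to halve the risk, polynomially fewer than Accelerated SGD (ASGD).

## 1 Introduction

Most optimizers for large models keep an exponential moving average of past gradients, as in the heavy ball method [4]. With exact gradients on a quadratic of condition number $\kappa$, this reduces the number of steps from order $\kappa$ to order $\sqrt\kappa$. With minibatch gradients there are two costs to track. *Serial runtime* counts steps, and *compute efficiency* (CE) is the inverse of the total number of samples.

Morwani et al. [1] proved lower bounds on both costs for Gaussian linear regression. They showed that HB can use larger batches than SGD, but cannot improve the order of its CE on any spectrum. ASGD [2, 3] adds a direct gradient term to the update and can do better. On power-law spectra it still needs $d^{a^2/(2a-1)}$ samples, polynomially more than the $d$ samples that determine the solution.

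Both bounds use scalar hyperparameters, which make the mean dynamics decouple along the eigenvectors of the covariance. An implementation of HB, however, updates its buffer entry by entry and can use a different decay rate for each entry. We ask for the best tradeoff between CE and serial runtime that this freedom allows.

### 1.1 Contributions

Let $\alpha$ be the spectral gap of the covariance dynamics, so that serial runtime is $1/\alpha$ and CE is $\alpha/B$. Define the *rank-weighted trace*
$$\operatorname{Tr}_*(H):=\sum_{i=1}^d\frac id\,\lambda_i .$$

> **Coordinate-wise momentum replaces $\operatorname{Tr}(H)$ by $\operatorname{Tr}_*(H)$.**

The construction keeps a single learning rate and spreads the averaging windows of the coordinates roughly uniformly up to the target runtime. It needs $\widetilde O(\operatorname{Tr}_*(H)/(B\lambda_{\min})+\sqrt\kappa)$ steps whenever the eigenvectors are delocalized (Theorem 1). A fast random change of basis ensures delocalization for any $H$.

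> **In a random eigenbasis, no other assignment of momentum coefficients does better.**

With a common learning rate, this holds up to logarithms for every spectrum when the coefficients are chosen without seeing the eigenvectors. For power-law spectra it holds even when they may depend on $H$ and the learning rates also vary by coordinate (Theorem 3). Table 1 lists the resulting scalings.

| Algorithm | Serial runtime | Saturating batch size | Status |
|---|---|---|---|
| HB, scalar parameters | $d^a/B+d^{a/2}$ | $d^{a/2}$ | lower bound [1] |
| ASGD, scalar parameters | $d^{\frac{a^2}{2a-1}}B^{-\frac a{2a-1}}+d^{a/2}$ | $d^{1/2}$ | lower bound [1] |
| HB, coordinate-wise learning rates only | $d^a/B+d^{a/2}$ | $d^{a/2}$ | lower bound, this paper |
| Coordinate-wise HB, $1<a\le2$ | $d/B+d^{a/2}$ | $d^{1-a/2}$ | tight, this paper |
| Coordinate-wise HB, $a\ge2$ | $d^{a-1}/B+d^{a/2}$ | $d^{a/2-1}$ | tight, this paper |

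*Table 1: Power-law spectra $\lambda_i\asymp i^{-a}$ in a random eigenbasis, omitting logarithms.*

At $a=2$ and $B=1$, scalar HB needs $d^2$ steps and ASGD needs $d^{4/3}$. Coordinate-wise HB needs $\widetilde O(d)=\widetilde O(\sqrt\kappa)$, so it reaches the full-batch accelerated scale with one sample per step.

## 2 Related Work

**Acceleration with noisy gradients.** Kidambi et al. [2] gave instances on which HB does not improve on SGD, and [1] proved this for every Gaussian instance. Garg and Dereziński [5] prove that classical momentum gives a speedup linear in the batch size. Wang et al. [6] derive stability thresholds and scaling laws for Polyak and Nesterov momentum.

For ASGD, the guarantee of Jain et al. [3] is $\widetilde O(d^{(a+1)/2})$ samples on power-law spectra. Wan and Fang [7] obtain the exponent $a^2/(2a-1)$ in a model with label noise. They improve it using a preconditioner of polynomially growing rank, and show that this rank is necessary in their class of methods. Parameters that depend on time or dimension are studied in [8, 9].

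**Several time scales.** Aggregated momentum [11] and AdEMAMix [12] give every coordinate several buffers. The closest rate to ours is that of Yarotsky [10], who uses unbounded memory to multiply the asymptotic loss exponent of SGD by a factor approaching $\min\{2,a\}$, for hard targets and sufficiently large batches. Informally, this corresponds to the time scale $d^{\max\{1,a/2\}}$. For $a\le2$ we reach that scale with one buffer, in finite dimension and at $B=1$. For $a>2$ we prove that coordinate-wise HB cannot reach it at constant batch size.

**Techniques.** The reduction of mean-square stability to a scalar renewal inequality is standard [6, 9], and is the counterpart of the secular equation in [1]. Poolla et al. [13] study how the placement of inertia changes the noise gain of a power grid. We also use ridge-leverage sampling [14], randomized orthogonal transforms [16], and a restricted-isometry argument from compressed sensing [18, 19].

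**Nature of the bounds.** All bounds are in finite dimension and discrete time. The upper bound controls the risk at every step. The lower bounds concern the mean-square spectral gap, as in [1].

## 3 Background and Preliminaries

**Definitions.** The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $\log(d\kappa B)$. In power-law statements they may depend on $a$ and on the constants in $\lambda_i\asymp i^{-a}$. We write $\|v\|_A^2=v^\top Av$ and assume $d\ge2$.

Each step draws $B$ fresh samples $x\sim\mathcal N(0,H)$ with labels $y=\langle w^*,x\rangle$. Here
$$H=Q\Lambda Q^\top,\qquad \lambda_{\max}=\lambda_1\ge\dots\ge\lambda_d=\lambda_{\min}>0,\qquad \kappa=\lambda_{\max}/\lambda_{\min}.$$
The risk is $\mathcal R(w)=\frac12\|w-w^*\|_H^2$. A *random eigenbasis* means that $Q$ is Haar distributed on the orthogonal group.

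Let $e_t=w_t-w^*$ and write the minibatch gradient as $g_t=He_t+\xi_t$. Given the past, $\xi_t$ is centered. By the Gaussian fourth-moment formula, its covariance is $(He_te_t^\top H+\|e_t\|_H^2H)/B$. Hence
$$\frac{\|e_t\|_H^2}{B}H\ \preceq\ \operatorname{Cov}(\xi_t\mid\text{past})\ \preceq\ \frac{2\|e_t\|_H^2}{B}H. \tag{1}$$

**Background.** *Coordinate-wise HB* is the iteration
$$\mu_t=\beta\mu_{t-1}+(I-\beta)g_t,\qquad w_{t+1}=w_t-\eta\mu_t,\qquad \mu_{-1}=0,$$
where $\eta=\operatorname{diag}(\eta_i)$ and $\beta=\operatorname{diag}(\beta_i)$ are constant in time, with $\eta_i>0$ and $0\le\beta_i<1$. Scalar $\eta$ and $\beta$ give the HB of [1].

The second-moment matrix of $(e_t,e_{t-1})$ evolves under a linear operator $\mathcal T$. We set
$$s=\rho(\mathcal T),\qquad\alpha=1-s,$$
and call the parameters *stable* if $\alpha>0$.

## 4 Compute Efficiency Bounds

We first give the construction and its guarantee. We then state the lower bounds and specialize both to power-law spectra.

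### 4.1 Upper Bound

Let $q$ be an upper bound on the coherence $d\max_{i,j}Q_{ij}^2$, and let $d_0=\operatorname{Tr}(H)/\lambda_{\max}$. Define
$$n_0=0,\qquad n_j=\min\big\{d,\ \lceil144\cdot2^j\,q\,d_0\log d\rceil\big\}\quad(j\ge1),$$
and let $J$ be the first index with $n_J=d$. Order the coordinates uniformly at random. Group $j$ consists of positions $n_{j-1}+1,\dots,n_j$. For a target runtime $T$, set
$$\eta=\frac1{T\lambda_{\min}},\qquad \frac{\beta_i}{1-\beta_i}=b_j:=\frac{Tn_j}{d}\quad\text{for $i$ in group $j$}. \tag{2}$$

**Theorem 1 (Coordinate-wise HB upper bound).** *There is a universal constant $C$ with the following property. Let $H$ have coherence at most $q$, let $B\ge1$, and suppose*
$$T\ \ge\ C\left(q^2\log^4d\cdot\frac{\operatorname{Tr}_*(H)}{B\lambda_{\min}}+\sqrt{\kappa\log d}\right).$$
*With probability at least $1-1/d$ over the ordering, the parameters (2) give $\alpha\gtrsim1/T$ and*
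$$\mathbb E\,\mathcal R(w_t)\le16\,e^{-t/(8T)}\,\mathcal R(w_0)\qquad\text{for all $w_0$ and $t$}.$$

A random eigenbasis has coherence $O(\log d)$ with probability $1-O(1/d)$. For arbitrary $H$, one can run the method after random sign changes followed by the orthonormal discrete cosine transform, as in [16]. The transform has entries of size at most $\sqrt{2/d}$, so Hoeffding's inequality gives coherence at most $4\log(2d^3)$ with probability $1-1/d$. This costs $O(d\log d)$ operations per step.

The following intuition explains the weight $i/d$; the proof does not use it. If a coordinate has no momentum, the sum of its gradients telescopes to its displacement divided by $\eta$. Its gradient therefore has little low-frequency noise. About $i$ fast coordinates suffice to cancel low-frequency noise along the top $i$ eigenvectors. The remaining coordinates respond only to low frequencies, so only a fraction $i/d$ of them feels the noise from $\lambda_i$.

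The proof of Theorem 1 is in Appendix B.

### 4.2 Lower Bounds

For stable parameters, write $L=\log^2(eB/\alpha)$ and $\beta_{\min}=\min_i\beta_i$. We begin with bounds that need no assumption on the eigenvectors.

**Theorem 2 (Lower bounds for a fixed covariance).** *For every $H\succ0$, every $B\ge1$ and all stable diagonal $(\eta,\beta)$,*
$$\frac1\alpha\ge\frac dB,\qquad \frac L\alpha\gtrsim\frac1B\sum_{i:\,\beta_i=\beta_{\min}}H_{ii}(H^{-1})_{ii},\qquad \frac L\alpha\gtrsim\sqrt\kappa\sum_{i=1}^d|Q_{i1}Q_{id}|.$$

With a common momentum coefficient, the middle sum contains all $d$ coordinates, whatever the learning rates. With distinct coefficients it may contain only one. The next theorem recovers the contribution of the rest of the spectrum.

**Theorem 3 (Lower bound for arbitrary spectra).** *Let $Q$ be Haar distributed. Put $\lambda_\circ=\lambda_{\min}$ if $\eta$ is scalar, and $\lambda_\circ=\lambda_{\lceil d/2\rceil}$ otherwise. There is a universal constant $C_1$ such that the following hold.*

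*(a) With probability $1-O(1/d)$, simultaneously for all spectra, all $B$ and all stable diagonal $(\eta,\beta)$,*
$$\frac L\alpha\ \gtrsim\ \frac1{B\lambda_\circ\log^2d}\sum_{i\ge C_1\log d}\frac id\lambda_i+\sqrt\kappa.$$

*(b) On the same event, every stable choice with scalar $\beta$ satisfies $L/\alpha\gtrsim\operatorname{Tr}(H)/(B\lambda_\circ)$.*

*(c) If $\beta$ is chosen independently of $Q$, then with probability $1-O(1/\log d)$, stability implies*
$$\frac L\alpha\ \gtrsim\ \frac{\operatorname{Tr}_*(H)}{B\lambda_\circ\log^4d}+\sqrt\kappa.$$

Together with Theorem 1, this determines the optimal runtime.

**Corollary 1 (Arbitrary spectra).** *Fix a spectrum and a batch size, and let $Q$ be Haar distributed. Among scalar $\eta$ and diagonal $\beta$ chosen independently of $Q$, the best serial runtime attainable with probability $1-o(1)$ as $d\to\infty$ is*
$$\widetilde\Theta\left(\frac{\operatorname{Tr}_*(H)}{B\lambda_{\min}}+\sqrt\kappa\right).$$
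*Allowing any symmetric matrix $0\preceq\beta\prec I$ independent of $Q$ does not change the answer.*

**Corollary 2 (Power-law spectra).** *Let $\lambda_i\asymp i^{-a}$ with $a>1$, and let $Q$ be Haar distributed. With probability $1-O(1/d)$, for all $B\ge1$,*
$$\inf_{\text{stable diagonal }\eta,\beta}\ \frac1\alpha=\widetilde\Theta\left(\frac{d^{\max\{1,a-1\}}}B+d^{a/2}\right).$$
*The critical batch size is therefore $\widetilde\Theta(d^{|a-2|/2})$. If $\beta$ must be scalar, the infimum is $\widetilde\Omega(d^a/B+d^{a/2})$.*

The proofs are in Appendix C.

**Compute-serial runtime tradeoff.** Up to logarithms, coordinate-wise HB keeps its CE constant until it reaches the accelerated scale. It has no intermediate regime of diminishing returns.

For $a>1$, the inequality $\max\{1,a-1\}<a^2/(2a-1)$ holds exactly when $a<(3+\sqrt5)/2$. In that range, for any fixed $\varepsilon>0$ and $B\le d^{1/2-\varepsilon}$, our upper bound is polynomially below the ASGD lower bound of [1]. For $a>3$ and $B=1$, our lower bound is polynomially above the ASGD upper bound of [3]. Thus neither method dominates the other on all spectra.

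## 5 Discussion and Conclusions

The CE barrier for HB depends on sharing one momentum coefficient across coordinates. Without that restriction, the rank-weighted trace governs the tradeoff in a random eigenbasis. Power-law spectra then have a transition at $a=2$: nearly $d$ samples suffice below it, and $d^{a-1}$ are needed above it.

We have not optimized the logarithms or run experiments, so the results do not show at what dimension the gain becomes visible. When learning rates also vary by coordinate, our bounds for general spectra differ by the factor $\lambda_{\lceil d/2\rceil}/\lambda_{\min}$, which is constant for power laws. We also do not determine the optimal rate of ASGD with coordinate-wise parameters.

## Appendix A: Helper Lemmas

### A.1 The Second-Order Form

Define
$$\tau_i=\frac{1+\beta_i}{2(1-\beta_i)}\ge\frac12,\qquad \Gamma=\eta^{-1},\qquad M=\operatorname{diag}(\tau_i)\,\Gamma.$$
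We call $M$ the mass and $\Gamma$ the friction. Since $1/(1-\beta_i)=\tau_i+\frac12$ and $\beta_i/(1-\beta_i)=\tau_i-\frac12$, eliminating the buffer gives
$$M(e_{t+1}-2e_t+e_{t-1})+\tfrac12\Gamma(e_{t+1}-e_{t-1})+He_t=-\xi_t. \tag{3}$$
A zero initial buffer corresponds to $e_{-1}=e_0$.

For any triple $(M,\Gamma,K)$ of real positive definite matrices, let
$$P(z)=M(z-2+z^{-1})+\tfrac12\Gamma(z-z^{-1})+K.$$
Call the triple *stable* if $P(z)$ is invertible for all $|z|\ge1$. With $\omega=2\sin(\theta/2)$ and $\sigma=2(\cosh h-1)$,
$$P(e^{\mathrm i\theta})=K-\omega^2M+\mathrm i\sin\theta\,\Gamma,\qquad P(e^h)=K+\sigma M+\sinh h\,\Gamma. \tag{4}$$

**Lemma 1 (Stability band).** *A triple is stable if and only if $K\prec4M$.*

*Proof.* Suppose $K\prec4M$ and $P(z)v=0$ with $v\ne0$. Let $m,g,k>0$ be the quadratic forms of $M,\Gamma,K$ at $v$. Then $z$ is a root of
$$(m+g/2)z^2+(k-2m)z+(m-g/2).$$
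This polynomial is positive at $z=\pm1$, and $|m-g/2|<m+g/2$. The Jury criterion gives $|z|<1$.

Conversely, $P(z)\prec0$ for large negative $z$. If $P$ is invertible on $(-\infty,-1]$, continuity gives $P(-1)=K-4M\prec0$. ∎

### A.2 The Noise Gain

Take $K=H$, and let $\bar A$ be the mean transition matrix of $(e_t,e_{t-1})$. Its nonzero eigenvalues are the zeros of $\det P$. For $|z|>\rho(\bar A)$, expand
$$H^{1/2}P(z)^{-1}H^{1/2}=\sum_{t\ge1}\Phi_tz^{-t},\qquad\text{and set}\qquad \mathcal G(r)=\sum_{t\ge1}\|\Phi_t\|_F^2\,r^{-2t}.$$
Let $R_t=\mathbb E\|e_t\|_H^2$ and $\bar R_t=\|\mathbb Ee_t\|_H^2$.

**Lemma 2 (Renewal criterion).** *Let $r>0$.*

*(a) If $s<r^2$, then $\rho(\bar A)<r$ and $\mathcal G(r)\le B$.*

*(b) If $\rho(\bar A)<r$ and $\mathcal G(r)\le B/4$, then $s\le r^2$ and $\sup_tr^{-2t}R_t\le2\sup_tr^{-2t}\bar R_t$.*

*Proof.* Start from any deterministic $(e_0,e_{-1})$. By (3),
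$$H^{1/2}e_t=H^{1/2}\mathbb Ee_t-\sum_{u<t}\Phi_{t-u}H^{-1/2}\xi_u.$$
The $\xi_u$ are martingale differences, so (1) gives
$$\frac1B\sum_{u<t}\|\Phi_{t-u}\|_F^2R_u\ \le\ R_t-\bar R_t\ \le\ \frac2B\sum_{u<t}\|\Phi_{t-u}\|_F^2R_u.$$

For (a), Jensen's inequality gives $\rho(\bar A)^2\le s$. If $e_0\ne0$, the sum $S=\sum_tr^{-2t}R_t$ is positive and finite. The left inequality gives $S\ge\mathcal G(r)S/B$.

For (b), the right inequality and induction give the bound on the supremum. It is finite for every initial state. Outer products of states span the symmetric matrices, so $s\le r^2$. ∎

### A.3 Frequency Identities

For a stable triple and $\theta\in(0,\pi)$, define
$$V=P(e^{\mathrm i\theta})^{-1}K^{1/2},\qquad U=\|K^{1/2}V\|_F^2,\qquad W=\omega^2\|M^{1/2}V\|_F^2,\qquad D=\|\Gamma^{1/2}V\|_F^2.$$
Write $\langle f\rangle=\frac1\pi\int_0^\pi f\,d\theta$ and $F(z)=\operatorname{Tr}(KP(z)^{-1})$. When $K=H$, Parseval's identity gives $\langle U\rangle=\mathcal G(1)$.

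**Lemma 3.** *For a stable triple, $h>0$ and $\sigma=2(\cosh h-1)$:*

*(a) $\langle U\rangle=\langle W\rangle$.*

*(b) $2\langle\sin^2\theta\,D\rangle=\operatorname{Tr}\big(K(M+\Gamma/2)^{-1}\big)$.*

*(c) $2\big\langle\sin^2\theta\,D/(\sigma+\omega^2)\big\rangle=F(e^h)$.*

*(d) If $\vartheta\Gamma\preceq P(e^h)$, then $\vartheta F(e^h)\le6\langle U\rangle$.*

*Proof.* We have $F(z)=\sum_{t\ge1}F_tz^{-t}$ with real, geometrically decaying coefficients, and $F_1=\operatorname{Tr}(K(M+\Gamma/2)^{-1})$. On the unit circle, $\operatorname{Tr}(V^*PV)=\overline F$. Hence (4) gives
$$\sum_{t\ge1}F_t\cos t\theta=U-W,\qquad \sum_{t\ge1}F_t\sin t\theta=\sin\theta\,D.$$
Averaging the first identity proves (a). The second gives $F_t=2\langle\sin t\theta\,\sin\theta\,D\rangle$. Taking $t=1$ proves (b), and $\sum_te^{-ht}\sin t\theta=\sin\theta/(\sigma+\omega^2)$ proves (c).

For (d), the first identity gives $F(e^h)=\langle p_h(U-W)\rangle$, where $p_h=\sinh h/(\cosh h-\cos\theta)$ is the Poisson kernel. We have
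$$0\le p_h-\tanh(h/2)\le\frac2{\sinh h}.$$
By (a), subtracting a constant from $p_h$ does not change the average. Therefore $\sinh h\,F(e^h)\le2\langle U\rangle$.

The hypothesis says that $(\vartheta-\sinh h)\Gamma\preceq K+\sigma M$. Since $\sin^2\theta\le\omega^2$,
$$\frac{\sin^2\theta}{\sigma+\omega^2}(K+\sigma M)\preceq K+\omega^2M.$$
Parts (c) and (a) now give $(\vartheta-\sinh h)F(e^h)\le2\langle U+W\rangle=4\langle U\rangle$. Add the two bounds. ∎

## Appendix B: Upper Bound Analysis

Use the parameters (2) and put $\gamma=T\lambda_{\min}$. Then $\Gamma=\gamma I$, and group $j$ has mass $\gamma(b_j+\frac12)$. We have $J\le1+\log_2d$, so taking $C$ large ensures $T\ge4\sqrt{J\kappa}$.

### B.1 Sampling the Groups

Let $\mathrm{df}(\ell)=\sum_i\lambda_i/(\lambda_i+\ell)$. Set $\ell_0=\lambda_{\max}$ and $\ell_J=0$. For $1\le j<J$, define $\ell_j$ by $\mathrm{df}(\ell_j)=2^jd_0$, which is less than $d$. Since $d_0/2\le\mathrm{df}(\ell_0)\le d_0$, these levels decrease.

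For $0\le j<J$, put
$$N_j=d\max_i\big[H(H+\ell_jI)^{-1}\big]_{ii}.$$
The $N_j$ are nondecreasing and satisfy $\frac12\le\mathrm{df}(\ell_j)\le N_j\le\min\{d,\,q\,\mathrm{df}(\ell_j)\}$. In particular,
$$n_j\ge144N_j\log d\quad(1\le j<J),\qquad n_1\ge N_0. \tag{5}$$

We also have $n_j\lesssim q\log d\cdot\mathrm{df}(\ell_{j-1})$ for $1\le j\le J$. For every $\ell>0$,
$$\ell\,\mathrm{df}(\ell)^2\le\sum_{i,k}\min\{\lambda_i,\lambda_k\}\le2d\operatorname{Tr}_*(H).$$
Consequently,
$$E:=\sum_{j=1}^J\frac{n_j}d\,\ell_{j-1}N_{j-1}\ \lesssim\ q^2\log^2d\cdot\operatorname{Tr}_*(H). \tag{6}$$

Let $\Pi_j$ project onto the first $n_j$ coordinates of the random ordering.

**Lemma 4.** *With probability at least $1-1/d$, for all $1\le j\le J$,*
$$I\preceq\frac{2d}{n_j}\Pi_j+\ell_jH^{-1},\qquad \frac d{n_j}\Pi_j\preceq\frac32I+\frac12\ell_jH^{-1}.$$

*Proof.* The case $j=J$ is immediate. For $j<J$ we use the following consequence of the matrix Chernoff bound [15, Theorem 2.2]. Draw $n$ matrices without replacement from a finite family of positive semidefinite $d\times d$ matrices with mean $I$ and norms at most $R$. Their average lies between $I/2$ and $3I/2$, except with probability at most $2de^{-n/(12R)}$.

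Let $S=I+\ell_jH^{-1}$, and let $E_i$ project onto coordinate $i$. The matrices
$$S^{-1/2}(dE_i+\ell_jH^{-1})S^{-1/2},\qquad 1\le i\le d,$$
have mean $I$ and norms at most $N_j+1\le3N_j$. By (5),
$$\tfrac12S\preceq\frac d{n_j}\Pi_j+\ell_jH^{-1}\preceq\tfrac32S$$
fails with probability at most $2d^{-3}$. Rearranging and taking a union bound proves the lemma. ∎

For the rest of this appendix, fix an ordering for which Lemma 4 holds.

### B.2 Removing the Decay Rate

Set $h=1/(16T)$ and $r=e^{-h}$. Direct expansion shows that $P(rz)$ is the matrix function of the triple
$$\widetilde M=M\cosh h-\tfrac12\Gamma\sinh h,\qquad \widetilde\Gamma=\Gamma\cosh h-2M\sinh h,$$
$$K=H+2(\cosh h-1)M-\Gamma\sinh h.$$
We have $\frac12\le\tau_i\le2T$, $h\le1/64$ and $h\gamma=\lambda_{\min}/16$. It follows that
$$\tfrac12M\preceq\widetilde M\preceq2M,\qquad \tfrac12\gamma I\preceq\widetilde\Gamma\preceq2\gamma I,\qquad \tfrac12H\preceq K\preceq H. \tag{7}$$
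The last inequality uses $2\tau_i\tanh(h/2)\le1$. Both $\widetilde M$ and $\widetilde\Gamma$ are diagonal.

Define
$$\sigma_j=\frac{16J\ell_j}{\gamma T},\qquad \Psi=K^{1/2}\widetilde M^{-1}K^{1/2}.$$
Note that $\sigma_0=16J\kappa/T^2\le1$.

**Lemma 5.** *We have $\Psi\preceq(\sigma_0/4)I$, so the shifted triple is stable. Moreover,*
$$\widetilde M^{-1}(I-\Pi_j)\preceq\frac{6J}{\gamma b_j}\Pi_j+\frac{\sigma_j}4K^{-1}\qquad(1\le j<J), \tag{8}$$
$$\operatorname{Tr}\big(\Psi(\Psi+\sigma_jI)^{-1}\big)\le3N_j\qquad(0\le j<J). \tag{9}$$

*Proof.* By (7) and the second inequality of Lemma 4, for $0\le j<J$,
$$\widetilde M^{-1}(I-\Pi_j)\preceq\frac2{\gamma T}\sum_{k>j}\frac d{n_k}\Pi_k\preceq\frac J{\gamma T}(3I+\ell_jH^{-1}).$$
For $j=0$, use $I\preceq\ell_0H^{-1}$. For $j\ge1$, use the first inequality of Lemma 4. Since $H^{-1}\preceq K^{-1}$, these give the bound on $\Psi$ and (8). Stability follows from Lemma 1.

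For (9), split $H=H_>+H_\le$ according to whether eigenvalues exceed $\ell_j$. The rank of $H_>$ is at most $2\,\mathrm{df}(\ell_j)\le2N_j$. Since $H_\le\preceq2\ell_jH(H+\ell_jI)^{-1}$, its diagonal entries are at most $2\ell_jN_j/d$. Also $\operatorname{Tr}\widetilde M^{-1}\le2Jd/(\gamma T)$. Hence
$$\operatorname{Tr}(\widetilde M^{-1}H_\le)\le\sigma_jN_j/4.$$
The ordered eigenvalues of $\Psi$ are at most those of $\widetilde M^{-1/2}H\widetilde M^{-1/2}$. By Weyl's inequalities, the left side of (9) is at most
$$\operatorname{rank}H_>+\operatorname{Tr}(\widetilde M^{-1}H_\le)/\sigma_j\le3N_j.\qquad∎$$

### B.3 Bounding the Noise Gain

In this subsection, $P,V,U,W,D$ refer to the shifted triple.

**Lemma 6.** $\displaystyle\langle U\rangle\lesssim\frac{J^2(E+d\lambda_{\min})}{T\lambda_{\min}}.$

*Proof.* Partition $(0,\pi/2]$ into the bands
$$I_1=\{\omega^2\ge\sigma_1\},\qquad I_j=\{\sigma_j\le\omega^2<\sigma_{j-1}\}\quad(2\le j\le J).$$
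On these bands, $\omega^2\le2$ and $\omega^2\le2\sin^2\theta$.

**Step 1: integrals of $D$.** Lemma 3(c) and (4) give, for every $\sigma>0$,
$$\Big\langle\mathbf 1_{\theta\le\pi/2}\frac{\omega^2D}{\sigma+\omega^2}\Big\rangle\le\operatorname{Tr}\big(\Psi(\Psi+\sigma I)^{-1}\big).$$
Lemma 3(b) and Lemma 5 give $\langle\mathbf 1_{\theta\le\pi/2}\,\omega^2D\rangle\le\operatorname{Tr}\Psi\le6\sigma_0N_0$. Using (9), we obtain
$$\langle\mathbf 1_{I_j}\omega^2D\rangle\le6\sigma_{j-1}N_{j-1}\quad(1\le j\le J),\qquad \langle\mathbf 1_{I_j}D\rangle\le6N_j\quad(1\le j<J). \tag{10}$$

**Step 2: a pointwise bound on $W$.** Let $\theta\in I_j$ with $j<J$, and put $c_j=b_j\omega^2+1/b_j$. Split $W=W_{\rm light}+W_{\rm heavy}$ into the contributions of the first $n_j$ coordinates and the rest.

By (7), $\gamma\|V\|_F^2\le2D$. Since $\omega^2/2\le\omega\le c_j/2$,
$$W_{\rm light}\le4(b_j+\tfrac12)\omega^2D\le6c_jD.$$

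Let $Z=\omega^2\widetilde M-\mathrm i\sin\theta\,\widetilde\Gamma$ and $Y=I-K^{1/2}V$. Since $P=K-Z$, we have $ZV=-K^{1/2}Y$. Define
$$\Delta_j=K^{1/2}\Big(\widetilde M^{-1}(I-\Pi_j)-\frac{6J}{\gamma b_j}\Pi_j\Big)K^{1/2}.$$
The inequality $|Z_{ii}|\ge\omega^2\widetilde M_{ii}$ gives
$$\omega^2W_{\rm heavy}\le\|\widetilde M^{-1/2}(I-\Pi_j)ZV\|_F^2=\frac{6J}{\gamma b_j}\|\Pi_jZV\|_F^2+\operatorname{Tr}(Y^*\Delta_jY).$$

For the first $n_j$ coordinates,
$$|Z_{ii}|^2\le4\gamma^2\omega^2\big(\omega^2(b_j+\tfrac12)^2+1\big)\le8\gamma^2\omega^2b_jc_j.$$
The first term on the right is therefore at most $96J\omega^2c_jD$.

For the second term, $\Delta_j\preceq\Psi$, and $\Delta_j\preceq(\sigma_j/4)I$ by (8). Its positive part thus satisfies
$$\|\Delta_j^+\|\le\sigma_j/4,\qquad \operatorname{Tr}\Delta_j^+\le\sum_i\min\{\sigma_j,\lambda_i(\Psi)\}\le6\sigma_jN_j,$$
where the last step uses (9). It follows that
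$$\operatorname{Tr}(Y^*\Delta_jY)\le2\operatorname{Tr}\Delta_j^++2\|\Delta_j^+\|\,U\le12\sigma_jN_j+\sigma_jU/2.$$
Since $\omega^2\ge\sigma_j$ on $I_j$, we conclude that
$$W\le\frac U2+102J\Big(b_j\omega^2+\frac1{b_j}\Big)D+\frac{12\sigma_jN_j}{\omega^2}. \tag{11}$$
On the last band $I_J$, (7) and $b_J=T\ge1$ directly give $W\le6b_J\omega^2D$.

**Step 3: high frequencies.** If $\theta>\pi/2$, then $\omega^2\widetilde M-K\succeq\widetilde M$. Therefore
$$\|\widetilde M^{1/2}V\|_F^2\le|\operatorname{Tr}(V^*PV)|=|\operatorname{Tr}(V^*K^{1/2})|\le\|\widetilde M^{1/2}V\|_F\sqrt{\operatorname{Tr}\Psi}.$$
Using $\sigma_0\le\sqrt{\sigma_0}\le(b_1\sigma_0+1/b_1)/2$, we get
$$W\le4\operatorname{Tr}\Psi\le24\sigma_0N_0\le12\big(b_1\sigma_0N_0+N_0/b_1\big).$$

**Step 4: summation.** For $1\le j<J$, we have $\langle\mathbf 1_{I_j}\omega^{-2}\rangle\lesssim\sigma_j^{-1/2}$. The last term of (11) therefore contributes at most a constant times
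$$\sqrt{\sigma_j}\,N_j\le b_{j+1}\sigma_jN_j+N_j/b_j.$$
By (5), both $N_j/b_j$ and $N_0/b_1$ are at most $d/T$. Summing over all bands and applying (10) gives
$$\langle W\rangle-\tfrac12\langle U\rangle\ \lesssim\ J\sum_{j=1}^Jb_j\sigma_{j-1}N_{j-1}+\frac{J^2d}T=\frac{16J^2E}{T\lambda_{\min}}+\frac{J^2d}T.$$
The left side equals $\langle U\rangle/2$ by Lemma 3(a). ∎

### B.4 Proof of Theorem 1

Parseval's identity and $H\preceq2K$ give $\mathcal G(r)\le4\langle U\rangle$. Combining Lemma 6 with (6) and $d\lambda_{\min}\le2\operatorname{Tr}_*(H)$ yields
$$\mathcal G(r)\lesssim\frac{q^2\log^4d\cdot\operatorname{Tr}_*(H)}{T\lambda_{\min}}.$$
For large $C$, this is at most $B/4$. Stability of the shifted triple gives $\rho(\bar A)<r$. Lemma 2(b) then gives $s\le e^{-1/(8T)}$.

It remains to bound the mean trajectory. The sequence $u_t=r^{-t}\mathbb Ee_t$ solves the noiseless form of (3) for the shifted triple, with $u_0=e_0$ and $u_{-1}=re_0$. Taking the inner product of that equation with $u_{t+1}-u_{t-1}$ shows that
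$$\mathcal E_t=\|u_t-u_{t-1}\|_{\widetilde M}^2+u_t^\top Ku_{t-1}$$
is nonincreasing. Since $h^2\widetilde M\preceq H$, we have $\mathcal E_0\le2R_0$. Since $K\preceq\widetilde M$,
$$\mathcal E_t\ge\Big\|\frac{u_t+u_{t-1}}2\Big\|_K^2+\Big\|\frac{u_t-u_{t-1}}2\Big\|_K^2\ge\frac14\|u_t\|_H^2.$$
Thus $r^{-2t}\bar R_t\le8R_0$, and Lemma 2(b) gives $R_t\le16e^{-t/(8T)}R_0$. ∎

## Appendix C: Lower Bound Analysis

Throughout this appendix, the parameters are stable and we use the unshifted triple $(M,\Gamma,H)$. By Lemma 2(a), this triple is stable and $\langle U\rangle=\mathcal G(1)\le B$.

### C.1 A Cap on Mass and Friction

When $M$, $\Gamma$ and $H$ do not commute, the rate cannot be read from a single eigendirection. The next lemma replaces that calculation.

**Lemma 7.** *There is $h_*\gtrsim\alpha/L$ such that $h_*\Gamma+h_*^2M\preceq H$.*

*Proof.* Letting $r\downarrow\sqrt s$ in Lemma 2(a) gives $\|\Phi_t\|\le\sqrt B\,e^{-\alpha t/2}$. For a real unit vector $v$, define
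$$\varphi(h)=\sum_{t\ge1}v^\top\Phi_tv\,e^{-ht}.$$
This function is analytic for $\operatorname{Re}h>-\alpha/2$, and bounded by $4\sqrt B/\alpha$ on $|h|\le\alpha/4$. By (4), $\varphi(0)=1$ and $0\le\varphi(h)\le1$ for real $h\ge0$.

Let $p$ be its Taylor polynomial at zero of degree $n=\lceil\log_2(32\sqrt B/\alpha)\rceil$. Cauchy's estimates give
$$|\varphi-p|\le\frac{4\sqrt B}\alpha\,2^{-n}\le\frac18\qquad\text{on }[0,\alpha/8].$$
Markov's polynomial inequality states that a polynomial of degree at most $n$, bounded by $m$ on an interval of length $l$, has derivative bounded by $2n^2m/l$ there. Hence $|p'|\le18n^2/\alpha$ on $[0,\alpha/8]$.

At $h_*=\alpha/(48n^2)$ we obtain $\varphi(h_*)\ge1-\frac38-\frac18=\frac12$. This holds for every $v$, so $P(e^{h_*})\preceq2H$. The claim follows from (4). ∎

### C.2 Proof of Theorem 2

**First bound.** Since $P(1)=H$, we have $\sum_t\Phi_t=I$. For $\sqrt s<r<1$, Cauchy–Schwarz gives
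$$d\le\Big(\sum_t\|\Phi_t\|_F\Big)^2\le\frac{\mathcal G(r)}{1-r^2}\le\frac B{1-r^2}.$$
Let $r^2\downarrow s$.

**Second bound.** Pointwise, $W\ge\tau_{\min}\sin^2\theta\,D$. Lemma 3(a,b) therefore gives
$$B\ge\frac{\tau_{\min}}2\sum_i\frac{\eta_iH_{ii}}{\tau_i+1/2}\ge\frac14\sum_{i:\,\beta_i=\beta_{\min}}\eta_iH_{ii}. \tag{12}$$
Inverting $h_*\Gamma\preceq H$ gives
$$\eta\succeq h_*H^{-1}. \tag{13}$$
Substitute its diagonal entries into (12).

**Third bound.** Let $u$ and $v$ be the first and last columns of $Q$. Lemma 1 gives $u^\top M^{-1}u\le4/\lambda_{\max}$. Lemma 7 gives $v^\top Mv\le\lambda_{\min}/h_*^2$. Since $M$ is diagonal, Cauchy–Schwarz yields
$$\Big(\sum_i|u_iv_i|\Big)^2\le\frac4{\kappa h_*^2}.\qquad∎$$

### C.3 Random Eigenbases

Let $A_p$ be $\sqrt{d/p}$ times the transpose of the first $p$ columns of $Q$. Put $k_p=\lfloor p/(C_1\log d)\rfloor$.

**Lemma 8.** *For a sufficiently large universal $C_1$, a Haar matrix $Q$ has all the following properties with probability $1-O(1/d)$.*

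*(a) $d\max_{i,j}Q_{ij}^2\lesssim\log d$.*

*(b) $\sum_{j\ge\lceil d/2\rceil}Q_{ij}^2\ge1/8$ for every $i$.*

*(c) For $C_1\log d\le p\le d$ and every $2k_p$-sparse $v$, we have $\frac12\|v\|\le\|A_pv\|\le\frac32\|v\|$.*

*(d) $\sum_i|Q_{i1}Q_{id}|\ge1/2$.*

*Proof.* Part (a) follows from the spherical cap bound $\Pr(|Q_{ij}|>t)\le2e^{-dt^2/2}$.

For a fixed unit vector $v$ and $0<\varepsilon<1$, [17, Lemma 2.2] gives
$$\Pr\big(\big|\|A_pv\|^2-1\big|>\varepsilon\big)\le2e^{-c\varepsilon^2p}.$$
The same holds for any fixed set of $p$ columns, which proves (b) by a union bound.

By [18, Lemma 5.1], this concentration bound implies that the inequalities in (c) fail on a fixed $m$-dimensional coordinate subspace with probability at most $2\cdot24^me^{-cp/16}$. Take $m=2k_p$. A union bound over at most $d^m$ supports and over $p$ proves (c).

For (d), generate the two columns by Gram–Schmidt from independent standard Gaussian vectors $g,g'$. The sum is at least
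$$\frac{\sum_i|g_ig_i'|-|\langle g,g'\rangle|}{\|g\|\,\|g'\|}.$$
Since $\mathbb E|g_ig_i'|=2/\pi>1/2$, Chebyshev's inequality proves the claim. ∎

The next lemma shows that a diagonal regularizer which leaves few degrees of freedom must lift the whole spectrum. It holds uniformly over the regularizer, which is why the hyperparameters may depend on $Q$.

**Lemma 9.** *Assume Lemma 8(c). Fix $C_1\log d\le p\le d$, and put $k=k_p$ and $\chi=p\lambda_p/d$. Every diagonal $Z\succ0$ satisfies*
$$\operatorname{Tr}\big(H(H+Z)^{-1}\big)\le\frac k2\quad\Longrightarrow\quad H+Z\succeq\frac\chi{256}I.$$

*Proof.* We begin with the block argument of [19]. Fix a vector $v$ and a set $S$ of $k$ coordinates. Split $S^c$ into consecutive blocks $S_1,S_2,\dots$ of size $k$, the last possibly smaller, in decreasing order of $|v_i|$. Then
$$\sum_{j\ge2}\|v_{S_j}\|\le b:=\|v_{S^c}\|_1/\sqrt k.$$
Lemma 8(c) gives $\|v_{S\cup S_1}\|\le2\|A_pv\|+3b$, so $\|v\|\le2\|A_pv\|+4b$. Since $\|A_pv\|^2\le\|v\|_H^2/\chi$,
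$$\|v\|^2\le\frac8\chi\|v\|_H^2+\frac{32}k\|v_{S^c}\|_1^2. \tag{14}$$
In particular, every $k\times k$ principal submatrix of $H$ is at least $(\chi/8)I$.

Now let $y_i=1/Z_{ii}$, let $S$ index the $k$ largest $y_i$, and put $\bar y=\frac1k\sum_{i\notin S}y_i$. We claim that $\bar y\le8/\chi$.

The vector with entries $\min\{y_i/\bar y,1\}$ has sum at least $k$. Indeed, either all its entries in $S$ equal one, or no entry outside $S$ is truncated. Any vector in $[0,1]^d$ with sum at least $k$ dominates a convex combination of indicators of $k$-element sets. Hence $y$ dominates a convex combination of vectors $\bar y\,\mathbf 1_{S'}$ with $|S'|=k$.

Let $\psi(x)=x/(1+x)$. The function
$$f(y)=\operatorname{Tr}\psi\big(H^{1/2}\operatorname{diag}(y)H^{1/2}\big)$$
is concave and nondecreasing on nonnegative vectors, and equals $\operatorname{Tr}(H(H+Z)^{-1})$ at our $y$. Therefore
$$\frac k2\ge f(y)\ge\min_{|S'|=k}\operatorname{Tr}\psi(\bar yH_{S'S'})\ge k\,\psi(\bar y\chi/8).$$
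This proves the claim.

Finally, Cauchy–Schwarz gives $\|v_{S^c}\|_1^2\le k\bar y\|v\|_Z^2$. Substituting into (14) yields $\|v\|^2\le(256/\chi)\|v\|_{H+Z}^2$. ∎

### C.4 Proof of Theorem 3

Work on the event of Lemma 8, and let $\eta_{\min}=\min_i\eta_i$. If $\eta$ is scalar, (13) gives $\eta_{\min}\ge h_*/\lambda_{\min}$. In general, Lemma 8(b) gives $(H^{-1})_{ii}\ge1/(8\lambda_{\lceil d/2\rceil})$. In both cases,
$$\eta_{\min}\gtrsim\frac\alpha{L\lambda_\circ}. \tag{15}$$

**Part (a).** Fix $C_1\log d\le p\le d$. As $h$ increases from $0$ to $\infty$, $F(e^h)$ decreases continuously from $d$ to $0$. Choose $h$ with $F(e^h)=k_p/2$. Lemma 9, applied to $Z=\sigma M+\sinh h\,\Gamma$, gives
$$P(e^h)\succeq\frac{p\lambda_p}{256d}I\succeq\frac{\eta_{\min}\,p\lambda_p}{256d}\Gamma.$$
Lemma 3(d) now yields
$$B\ge\langle U\rangle\gtrsim\eta_{\min}\frac{k_p\,p\lambda_p}d\gtrsim\eta_{\min}\frac{p^2\lambda_p}{d\log d}.$$
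Divide by $p$ and sum to obtain
$$B\log^2d\gtrsim\eta_{\min}\sum_{p\ge C_1\log d}\frac pd\lambda_p. \tag{16}$$
With (15), this gives the first term of the bound. The term $\sqrt\kappa$ follows from Theorem 2 and Lemma 8(d).

**Part (b).** For scalar $\beta$, (12) gives $B\ge\eta_{\min}\operatorname{Tr}(H)/4$. Apply (15).

**Part (c).** Let $i$ be the first index with $\beta_i=\beta_{\min}$. It is independent of $Q$. For $d\ge3$, the density of $\sqrt d\,Q_{i1}$ is bounded by a universal constant. Thus $Q_{i1}^2\ge1/(d\log^2d)$ with probability $1-O(1/\log d)$. On this event, (12) gives
$$B\gtrsim\frac{\eta_{\min}\lambda_1}{d\log^2d}\gtrsim\frac{\eta_{\min}}{\log^4d}\sum_{p<C_1\log d}\frac pd\lambda_p.$$
Combine this with (15), (16) and the $\sqrt\kappa$ bound from part (a). ∎

### C.5 Proofs of the Corollaries

If $L/\alpha\ge x\ge1$, then either $1/\alpha\ge x$ or $L\le\log^2(eBx)$. In both cases $1/\alpha\ge x/\log^2(eBx)$. So the factor $L$ can be absorbed into $\widetilde\Omega$.

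**Corollary 1.** By Lemma 8(a), Theorem 1 applies with $q$ equal to a fixed multiple of $\log d$. Its parameters are then independent of $Q$. Theorem 3(c) gives the matching lower bound. A symmetric $\beta$ independent of $Q$ is diagonal in some orthonormal basis, and $Q$ is still Haar distributed in that basis.

**Corollary 2.** For power-law spectra, $\kappa\asymp d^a$ and $\lambda_{\lceil d/2\rceil}\asymp\lambda_{\min}$. Moreover,
$$\frac{\operatorname{Tr}_*(H)}{\lambda_{\min}}\asymp d^{a-1}\sum_{i=1}^di^{1-a}\asymp\begin{cases}d,&1<a<2,\\ d\log d,&a=2,\\ d^{a-1},&a>2.\end{cases}$$
Deleting the terms with $i<C_1\log d$ changes this by at most a power of $\log d$. Theorem 1 and Theorem 3(a) therefore match. For scalar $\beta$, apply Theorem 3(b) with $\operatorname{Tr}(H)\asymp1$. ∎
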